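# The Price of Unidentified Weights in State-Adaptive Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast state-dependent model-averaging weights can be learned when the candidate models may be locally redundant. The benchmark is the best measurable weight function of $s$ states. Smoothness of order $\beta$ is imposed only on conditional moments of the forecasts, and the distribution of the states on the unit cube is arbitrary. The minimax regret has exact order $n^{-(1+\alpha)\beta/((1+\alpha)\beta+s)}$, where $\alpha\in[0,1]$ measures how well the weights are identified and $\alpha=0$ imposes no restriction. Loss of identification, which costs nothing under fixed weights, therefore halves the effective smoothness. One estimator attains the rate for every $\alpha$ and $\beta$ without knowing either. It uses matrix-valued local weights, and scalar kernel weighting of the loss can be polynomially slower. We also obtain the exact rate for the weights themselves and the cost of finding the relevant states. Finally, we construct a finite-sample test of fixed against adaptive averaging whose detection rate is optimal up to logarithms.

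**Keywords:** Adaptive model averaging; Weak identification; Minimax rates; Predictive geometry; Oracle inequalities; Forecast combination.

## 1 Introduction

Libraries of predictive models often have two features. The relative accuracy of their members changes with observable conditions, and the members are close substitutes because they share data and regressors. For fixed combination weights (Bates and Granger, 1969), the second feature is harmless. The best convex combination of $M$ bounded predictors can be matched with regret $O(M/n)$ however collinear they are (Tsybakov, 2003).

The first feature calls for weights that depend on the state. Wakayama and Sugasawa (2024) give an oracle inequality for weights expanded in a basis. Gao et al. (2026) prove asymptotic optimality of neural weights relative to softmax functions with Hölder logits. Arvanitis and Stengos (2026), whose work is our starting point, call the weight function a *predictive geometry* and let it depend on a few selected states. Their regret bound, relative to a Sobolev class of weight functions, is slower than $n^{-1/2}$ at every smoothness level. They stress that the optimal weights need not be identified. In growth data they find stable predictions, wide bands for the weights, and no significant out-of-sample gain over fixed weights.

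These findings raise three questions. Is weak identification still harmless when the weights vary with the state? How well can the weights be learned? When can the gain from adaptation be detected?

Assuming a smooth optimal weight function bypasses these questions. That function solves a constrained and possibly singular program at each state, so it can have kinks and arbitrarily fast oscillations even when the conditional moments are infinitely differentiable. We place smoothness on those moments and compete with all measurable weight functions.

There are four main results. First, an oracle inequality shows that redundancy affects regret through one functional of the smallest eigenvalue of a conditional Gram matrix. Second, the resulting rate is minimax up to constants. It ranges from the regression rate $n^{-2\beta/(2\beta+s)}$ of Stone (1982) under strong identification to $n^{-\beta/(\beta+s)}$ under none. Third, the weights have their own, slower, minimax rate. Fourth, the gain from adaptation becomes detectable at the rate at which it becomes attainable, up to logarithms.

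The main difficulty is the upper bound. A direction in weight space can be almost flat at one state and noisy at nearby states, and ordinary smoothing carries that noise into the flat direction. Rules that minimize a locally weighted loss (Bertsimas and Kallus, 2020) are exposed to this problem. The fast rates of Hu et al. (2022) concern linear objectives under a margin condition. The closest scalar precedent is Patschkowski and Rohde (2016). They obtain the exponent $\beta/(\beta+s)$, up to logarithms, for density estimation in low-density regions when $\beta\le2$, and they note that kernel variance obstructs a general extension to larger $\beta$. Our bound covers all $\beta$, matrix-valued degeneracy and arbitrary designs, with no logarithmic loss.

Several ingredients are borrowed. Including the query point in the design follows Forster and Warmuth (2002). Our variance inflation is a matrix variant of the weights of Lewis (1978), and scalar inflation by leverage appears in Zhou and Gu (2022). Recursive refinement of a covariance preconditioner is used by Kamath et al. (2019). The aggregation step is the star algorithm (Audibert, 2007; Liang et al., 2015; Vijaykumar, 2021), and the inferiority of selection to mixing is classical (Juditsky et al., 2008). The test applies the split-sample principle of Wasserman et al. (2020) and Dey et al. (2024). The lower bounds adapt the designs of Audibert and Tsybakov (2007) and the moment matching of Juditsky and Nemirovski (2002).

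Section 2 defines the target, Section 3 constructs the estimator, Section 4 states the theory, and Section 5 concludes. All proofs are in the Supplement.

## 2 Predictive Geometry without Identification

Let $Z=(Y,X,S)$ have law $\mathbb P$, with state $S\in[0,1]^d$. We write $\mathbb P[\cdot]$ and $\mathbb P_n[\cdot]$ for population and sample means. The library consists of $M\ge2$ fixed predictors $f_m(X)\in[0,1]$. Put $q=M-1$ and
$$D=(f_1-f_M,\dots,f_q-f_M)',\qquad \Delta=\Big\{v\in[0,1]^q:\sum_m v_m\le1\Big\}.$$
A *gate* is a measurable map $w:[0,1]^d\to\Delta$, and points of $\Delta$ are identified with constant gates. For a loss $\ell$, define
$$f_w=f_M+w(S)'D,\qquad \ell_w=\ell(f_w,Y),\qquad R(w)=\mathbb P[\ell_w].$$

For $A\subseteq\{1,\dots,d\}$, let $R_A^\star$ be the minimum of $R$ over all gates that depend only on the subvector $S_A$. The sparse oracle risk and the *gain from adaptation* are
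$$R_s^\star=\min_{|A|=s}R_A^\star,\qquad \Theta=R_\varnothing^\star-R_s^\star .$$

The primitives are the conditional score and the conditional Gram matrix,
$$g_A(v,x)=\mathbb E[\ell'(f_v,Y)D\mid S_A=x],\qquad G_A(x)=\mathbb E[DD'\mid S_A=x],$$
where $\ell'$ is the derivative in the prediction. Let $\gamma_A(x)$ be the smallest eigenvalue of $G_A(x)$. It vanishes exactly when distinct weights give the same prediction almost surely at $x$. Define the *identification profile*
$$b_A(\varepsilon)=\mathbb E\left[\frac{\varepsilon^2}{\varepsilon+\gamma_A(S_A)}\right],\qquad\varepsilon>0. \tag{1}$$
It never exceeds $\varepsilon$, and it is $O(\varepsilon^2)$ when $1/\gamma_A(S_A)$ is integrable.

For two models and squared error, the oracle weight is the ratio $\mathbb E[(Y-f_2)D\mid S_A=x]/G_A(x)$, clipped to $[0,1]$. Clipping creates kinks, and a small denominator magnifies oscillations. Smoothness of the primitives and smoothness of the gate are therefore different assumptions, and neither implies the other.

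Below, $|\cdot|$ is the Euclidean norm, $\|v\|_H^2=v'Hv$, and $\preceq$ is the positive semidefinite order.

## 3 Matrix-Weighted Learning of Predictive Geometry

Fix $A$ with $|A|=s$, a mesh $h$ with $1/h$ an integer, a degree $\nu$, and a floor $\varepsilon>0$. Partition $[0,1]^s$ into cubes of side $h$. Let $\mathcal Q$ be the space of $\mathbb R^q$-valued functions that are polynomials of degree at most $\nu$ on each cube. Put $\tau=1/(120q)$.

One update takes a gate $w$, a positive semidefinite function $\widehat G$, and a fresh batch $Z_1,\dots,Z_N$ whose values of $S_A$ are $x_1,\dots,x_N$. It returns functions $w^+$ and $\widehat G^+$, computed at a query $x_0$ as follows.

**Step 1: Variance inflation.** Let the columns of $U$ be a basis of $\{(\phi(x_0),\dots,\phi(x_N)):\phi\in\mathcal Q\}$. Let $U_j$ be the block of $q$ rows belonging to $x_j$. For $\lambda\in[0,\infty)^{N+1}$, set
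$$H_j=\widehat G(x_j)+(\varepsilon+\lambda_j)I,\qquad H=\operatorname{diag}(H_0,\dots,H_N).$$
Choose $\lambda$ as the maximizer of smallest norm of the concave function
$$-\log\det(U'H^{-1}U)-\tau\sum_{j=0}^N\lambda_j . \tag{2}$$

**Step 2: Matrix-weighted smoothing.** With $W_j=U_0(U'H^{-1}U)^{-1}U_j'H_j^{-1}$ and $v_0=w(x_0)$, compute
$$\widehat g=\sum_{j=1}^N W_jD_j\,\ell'(f_{v_0}(X_j),Y_j),\qquad \widetilde G=\sum_{j=1}^NW_jD_jD_j' .$$

**Step 3: Update.** Let $\widehat G^+(x_0)$ be the positive semidefinite part of $(\widetilde G+\widetilde G')/2$, and set
$$w^+(x_0)=\arg\min_{v\in\Delta}\Big\{\widehat g'(v-v_0)+\tfrac32\|v-v_0\|_{H_0}^2\Big\}. \tag{3}$$

Let $a=\mu/12$, where $\mu$ is the curvature of the loss in Assumption 4.1, and let $T=\lceil a^{-1}\log n\rceil$. Start from $w=0$ and $\widehat G=0$, and apply $T$ updates on disjoint, possibly empty, batches of sizes
$$n_t=\big\lfloor (a/2)(1-a/2)^{T-t}n\big\rfloor,\qquad t=1,\dots,T.$$
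These sizes sum to at most $n$. Call the final gate $\widehat w_A$. Evaluating it requires $O(n\log n)$ convex programs.

Tuning parameters and states are chosen by the *star rule*. Given finitely many gates, this rule finds the empirical risk minimizer and then minimizes empirical risk over the segments joining it to the other gates. Split the sample into three parts of nearly equal size.

1. On the first part, compute $\widehat w_A$ for each $A$ and each $(h,\varepsilon,\nu)=(2^{-i},2^{-j},\nu)$ with integers $0\le i,j,\nu\le\log_2n$.
2. On the second, apply the star rule separately for each $A$. This leaves one gate per support.
3. On the third, let $\widehat w^{\rm sel}$ be the empirical risk minimizer among those gates, and let $\widehat w^{\rm star}$ be their star aggregate.

The gate $\widehat w^{\rm sel}$ uses $s$ states and $\widehat w^{\rm star}$ uses at most $2s$. They coincide when $d=s$.

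## 4 Statistical Theory

### 4.1 Setup and Regularity Conditions

**Assumption 4.1 (Sampling and loss).** *The observations are independent with law $\mathbb P$. The loss is twice differentiable in the prediction on $[0,1]$, with $|\ell'|\le1$ and $0<\mu\le\ell''\le1$.*

Squared error $(y-t)^2/2$ with $Y\in[0,1]$ has $\mu=1$. The upper bounds allow $X$ to contain $Y$. After rescaling, they therefore also cover density pools under the logarithmic score when the density ratios are bounded.

Let $\mathcal H(\beta,L)$ consist of the functions on $[0,1]^s$ whose partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Assumption 4.2 (Smooth primitives).** *On a set of probability one for $S_A$, every entry of $G_A$ and of $g_A(v,\cdot)$, $v\in\Delta$, agrees with a function in $\mathcal H(\beta,L)$.*

Under squared error, it suffices that the conditional second moments $\mathbb E[(Y-f_j)(Y-f_m)\mid S_A=x]$ of the forecast errors are Hölder smooth.

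**Assumption 4.3 (Identification exponent).** *For some $\alpha\in[0,1]$ and $K\ge1$, $b_A(\varepsilon)\le K\varepsilon^{1+\alpha}$ for all $\varepsilon>0$.*

Every law satisfies this with $\alpha=0$. For $0<\alpha<1$ it is equivalent, up to constants, to $\mathbb P(\gamma_A(S_A)\le t)\lesssim t^\alpha$. For $\alpha=1$ it says that $\mathbb E[1/\gamma_A(S_A)]\le K$.

Let $\mathcal P_\alpha$ contain the laws satisfying Assumption 4.1 for which some support attaining $R_s^\star$ satisfies Assumptions 4.2 and 4.3. Put
$$r_n=n^{-\frac{(1+\alpha)\beta}{(1+\alpha)\beta+s}} .$$
Unless stated otherwise, the constants $c,C>0$ depend only on $(s,M,\mu,\beta,L,\alpha,K)$. All lower bounds over $\mathcal P_\alpha$ are for squared error, $L\ge L_0(\beta,s)$, $K\ge8$, sufficiently large $n$, and either $d=s$ or $2s\le d\le e^n$.

### 4.2 Oracle Risk and the Minimax Rate

**Theorem 4.4 (Oracle inequality without identification).** *Suppose Assumptions 4.1 and 4.2 hold, and let $\nu\ge\lceil\beta\rceil-1$. There are constants $C_0(s,\beta,\nu)$ and $C_1(s,\nu,\mu)$ such that, whenever $\varepsilon\ge C_0M^{3/2}Lh^\beta$,*
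$$\mathbb E R(\widehat w_A)-R_A^\star\le C_1\left\{\frac{M^2}{nh^s}+b_A(\varepsilon)\right\}. \tag{4}$$
*The condition $|\ell'|\le1$ may be weakened to $\mathbb E[\ell'(f_v,Y)^2\mid X,S]\le1$ for all $v\in\Delta$.*

The variance term in (4) does not depend on identification. Redundancy affects only the bias, whose order moves from $h^{2\beta}$ to $h^\beta$. Fixed weights involve no smoothing bias, which is why collinearity costs them nothing.

An estimator has *budget* $k$ if it reports at most $k$ states and a gate that depends only on them. Define
$$\psi_{n,k}=r_n+\begin{cases}\sqrt{\log(d/s)/n},&s\le k<2s,\\[2pt] \log(d/s)/n,&k\ge2s.\end{cases}$$

**Theorem 4.5 (Minimax rate).** *For every $\beta>0$ and $\alpha\in[0,1]$,*
$$c\,\psi_{n,k}\le\inf_{\widehat w\text{ with budget }k}\ \sup_{\mathbb P\in\mathcal P_\alpha}\big\{\mathbb ER(\widehat w)-R_s^\star\big\}\le C\psi_{n,k}.$$
*The upper bound is attained by $\widehat w^{\rm sel}$ when $k<2s$ and by $\widehat w^{\rm star}$ when $k\ge2s$. Neither estimator uses $\beta$, $L$, $\alpha$ or $K$.*

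Redundancy among models and redundancy among states thus have separate prices. Substitutable models reduce the effective smoothness from $\beta$ to $(1+\alpha)\beta/2$. Substitutable states raise the search cost to its square root unless $2s$ states may be reported.

### 4.3 Predictive Stability and Weight Uncertainty

**Corollary 4.6 (Predictions and weights).** *Let $d=s$ and $\widehat w=\widehat w^{\rm star}$. For every $\mathbb P\in\mathcal P_\alpha$ and every oracle gate $w^\star$,*
$$\mathbb E\,\mathbb P\big[(f_{\widehat w}-f_{w^\star})^2\big]\le Cr_n,\qquad \mathbb E\,\mathbb P\big[|\widehat w-w^\star|^2\big]\le Cr_n^{\alpha/(1+\alpha)} .$$
*No estimated gate improves either order uniformly over $\mathcal P_\alpha$, even on laws whose oracle gate is unique.*

At $\alpha=0$ the predictions converge at a polynomial rate, while no estimator of the weights is uniformly consistent.

### 4.4 Inference on the Gain from Adaptation

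Hold out $m=\lfloor n/2\rfloor$ observations, and compute $\widehat w=\widehat w^{\rm star}$ on the others. On the held-out sample, form
$$\mathcal T=\min_{v\in\Delta}\sum_{i=1}^m\big\{\ell_v(Z_i)-\ell_{(v+\widehat w)/2}(Z_i)\big\}.$$
Reject the hypothesis $\Theta=0$, that fixed weights are optimal, when $\mu\mathcal T\ge\log(1/\delta)$.

**Theorem 4.7 (Testing fixed against adaptive averaging).**

*(i) Under Assumption 4.1 alone, the test has level at most $\delta$ in finite samples.*

*(ii) For $\mathbb P\in\mathcal P_\alpha$ with $\Theta>0$, the probability of not rejecting is at most*
$$\frac C\Theta\left\{r_n+\frac{\log(d/s)+\log(1/\delta)}n\right\}.$$

*(iii) Consider any test, within $\mathcal P_\alpha$, of $\Theta=0$ against $\Theta\ge c\{r_n(\log n)^{-4}+\log(d/s)/n\}$. Its maximal type I and type II error probabilities sum to at least $3/4$.*

**Corollary 4.8 (Root-$n$ threshold).** *Let $d=s$, and let $v^\star$ and $w^\star$ be fixed and adaptive oracles. There is an estimator $\widehat\Theta$ such that, uniformly over $\mathcal P_\alpha$,*
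$$\mathbb E\big|\widehat\Theta-\mathbb P_n[\ell_{v^\star}-\ell_{w^\star}]\big|\le Cr_n .$$
*If $(1+\alpha)\beta>s$, then $\sqrt n(\widehat\Theta-\Theta)\Rightarrow N(0,\operatorname{Var}(\ell_{v^\star}-\ell_{w^\star}))$. If $(1+\alpha)\beta<s$, no estimator of $\Theta$ is uniformly root-$n$ consistent.*

### 4.5 Implications for Kernel Weighting

Call a rule *scalar-weighted* if its value at $x$ depends on the outcomes only through the function
$$v\mapsto\sum_i\omega_i(x)\{\ell_v(Z_i)-\ell_0(Z_i)\},$$
where the real numbers $\omega_i(x)$ depend on $x$ and the observed states. This class includes penalized minimizers of a loss smoothed by kernels of any order, nearest neighbors or local polynomials.

**Proposition 4.9 (Saturation of scalar weighting).** *Let $d=s=1$ and $M=3$, with squared error. For every $n$ there are two laws with uniform states, Gaussian errors and primitives that are polynomials of degree at most two, with the following properties. The estimator $\widehat w_A$ with $(h,\varepsilon,\nu)=(1,1/n,2)$ has expected regret at most $C/n$ under both laws. Every scalar-weighted rule has expected regret at least $cn^{-2/3}$ under one of them.*

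## 5 Conclusion

Weak identification has an exact cost in state-adaptive averaging. It enters through the smoothing bias and can remove half of the available smoothness, but no more. Accurate predictions can coexist with unlearnable weights even for an optimal procedure. In the worst case, gains well below the learning rate escape every test.

The results assume independent observations and a library fixed in advance. The rates are sharp in $n$ and $d$ for fixed $M$ and $s$, and we do not claim that the dependence on $M$ in (4) is optimal. The search over supports is exhaustive. The logarithmic gap in Theorem 4.7 and the boundary case of Corollary 4.8 remain open.

---

# Supplement: Proofs

## S.1 The Oracle Inequality

We drop the subscript $A$. Put $p_0=\binom{\nu+s}{s}$ and $p=p_0h^{-s}$, so that $\dim\mathcal Q=qp$. By Taylor's theorem, each function in $\mathcal H(\beta,L)$ is uniformly within $\varepsilon_0=c_{s,\beta}Lh^\beta$ of a piecewise polynomial of degree $\nu$. Choose $C_0$ so that the condition on $\varepsilon$ implies
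$$8q^2p_0\,\varepsilon_0^2\le\tau\varepsilon^2. \tag{S1}$$

We first study one update, conditionally on the earlier batches. The query $x_0$ is an independent copy of $S_A$, so $x_0,\dots,x_N$ are exchangeable.

### S.1.1 Variance inflation

Let $\Pi=H^{-1/2}U(U'H^{-1}U)^{-1}U'H^{-1/2}$, with $q\times q$ blocks $\Pi_{ij}$. It is an orthogonal projector of rank at most $qp$. Write $i\sim j$ when $x_i$ and $x_j$ lie in the same cube. Since $\mathcal Q$ is a direct sum over cubes, $\Pi_{ij}=0$ unless $i\sim j$, and $\sum_{i\sim j}\operatorname{tr}\Pi_{ii}\le qp_0$ for each $j$. Moreover,
$$W_j=H_0^{1/2}\Pi_{0j}H_j^{-1/2},\qquad \sum_{j=0}^NW_j\phi(x_j)=\phi(x_0)\quad(\phi\in\mathcal Q). \tag{S2}$$

**Lemma S.1.** *The vector $\lambda$ in Step 1 is well defined, and permuting the points permutes its entries. It satisfies*
$$\operatorname{tr}(\Pi_{jj}H_j^{-1})\le\tau\quad\text{for all }j,\qquad \sum_j\lambda_j\le qp/\tau .$$

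*Proof.* By the Gauss–Markov theorem,
$$-\log\det(U'H^{-1}U)=\min_{B:\,BU=I}\log\det(BHB').$$
This function of $\lambda$ is concave and grows at most logarithmically. The maximizers of (2) therefore form a nonempty compact convex set, which has a unique element of smallest norm. A change of basis adds a constant to (2), so this element has the stated symmetry. It is measurable, being the limit of the unique maximizers under a vanishing ridge penalty.

The derivative of (2) in $\lambda_j$ is $\operatorname{tr}(\Pi_{jj}H_j^{-1})-\tau$. At a maximizer it is nonpositive, and it is zero if $\lambda_j>0$. Since $\lambda_jH_j^{-1}\preceq I$,
$$\tau\sum_j\lambda_j=\sum_j\operatorname{tr}(\Pi_{jj}\lambda_jH_j^{-1})\le\operatorname{tr}\Pi\le qp.\qquad\square$$

Measure the error of $\widehat G$ by
$$\eta(x)=\min\{t\ge0:\ \tfrac12G(x)-tI\preceq\widehat G(x)\preceq2G(x)+tI\}.$$
Put $e(x)=\varepsilon^2/(\varepsilon+\gamma(x))$, whose mean is $b=b(\varepsilon)$. A subscript $j$ on $G,\gamma,\eta,e$ denotes evaluation at $x_j$. With $\zeta=\eta_0+e_0+\lambda_0$, we have
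$$G_j\preceq2H_j+2\eta_jI,\qquad H_0\preceq3G_0+\zeta I,\qquad \frac{\varepsilon^2}{\lambda_{\min}(H_j)}\le2e_j+\eta_j. \tag{S3}$$
The first inequality follows from the definition of $\eta$. The second uses $\varepsilon I\preceq G+(\varepsilon-\gamma)_+I\preceq G+eI$. For the third, $\lambda_{\min}(H_j)\ge\varepsilon+(\gamma_j/2-\eta_j)_+$, and $u\mapsto\varepsilon^2/(\varepsilon+u)$ is 1-Lipschitz on $[0,\infty)$.

Write $u_N=q^2p/(N+1)$. Exchangeability and Lemma S.1 give
$$\mathbb E\zeta\le\mathbb E\eta_0+b+120u_N. \tag{S4}$$

### S.1.2 Error of the smoother

**Lemma S.2.** *Let $\theta(x,Z)$ satisfy $\mathbb E[\theta(x,Z)^2\mid X,S]\le1$ for every $x$. Suppose that the entries of $m_x(\cdot)=\mathbb E[\theta(x,Z)D\mid S_A=\cdot\,]$ agree with functions in $\mathcal H(\beta,L)$ on a fixed set of probability one. Then $\widehat m=\sum_{j=1}^NW_jD_j\theta(x_0,Z_j)$ satisfies*
$$\mathbb E\|\widehat m-m_{x_0}(x_0)\|_{H_0^{-1}}^2\le\frac{4qp}{N+1}+5\tau\,\mathbb E\eta_0+2\tau b. \tag{S5}$$

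*Proof.* Put $m_j=m_{x_0}(x_j)$. Write $m_j=\phi(x_j)+z_j$ with $\phi\in\mathcal Q$ and $|z_j|^2\le q\varepsilon_0^2$. By (S2), $\widehat m-m_0=E_1+E_2$, where
$$E_1=\sum_{j=1}^NW_j\{D_j\theta(x_0,Z_j)-m_j\}-W_0m_0,\qquad E_2=\sum_{j=0}^NW_jz_j-z_0 .$$

*Variance.* Condition on $x_0,\dots,x_N$. The terms of the sum in $E_1$ are independent and centered. The covariance of $D_j\theta(x_0,Z_j)$ is at most $G_j$, and $m_0m_0'\preceq G_0$. Hence the conditional mean of $\|E_1\|^2_{H_0^{-1}}$ is at most $V_0$, where
$$V_i=\sum_{j=0}^N\operatorname{tr}\big(\Pi_{ij}H_j^{-1/2}G_jH_j^{-1/2}\Pi_{ji}\big).$$
Using $\sum_i\Pi_{ji}\Pi_{ij}=\Pi_{jj}$, then (S3) and Lemma S.1,
$$\sum_iV_i\le\sum_j\operatorname{tr}\{\Pi_{jj}(2I+2\eta_jH_j^{-1})\}\le2qp+2\tau\sum_j\eta_j .$$
The $V_i$ are exchangeable, so $\mathbb EV_0\le2qp/(N+1)+2\tau\mathbb E\eta_0$.

*Bias.* Put $k_j=q\varepsilon_0^2/\lambda_{\min}(H_j)$, so that $\|z_j\|^2_{H_j^{-1}}\le k_j$. The block row $(\Pi_{0j})_j$ has squared operator norm $\|\Pi_{00}\|\le\operatorname{tr}\Pi_{00}$. Therefore $\|E_2\|^2_{H_0^{-1}}\le B_0$, where
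$$B_i=2\operatorname{tr}(\Pi_{ii})\sum_{j\sim i}k_j+2k_i .$$
Although the $z_j$ depend on the query, the $B_i$ do not involve them and are exchangeable. Their sum is at most $4qp_0\sum_jk_j$. By (S3) and (S1), $\mathbb EB_0\le(\tau/2)(2b+\mathbb E\eta_0)$.

The left side of (S5) is at most $2\mathbb EV_0+2\mathbb EB_0$, which proves the lemma. $\square$

The error of the preconditioner enters (S5) only with the small factor $\tau$. This is the purpose of Step 1, and it makes the recursion contract.

### S.1.3 Contraction

**Lemma S.3.** *The error $\eta^+$ of $\widehat G^+$ satisfies $\mathbb E\eta_0^+\le\frac12\mathbb E\eta_0+\frac13b+47u_N$.*

*Proof.* Let $\delta_G$ be the Frobenius norm of $H_0^{-1/2}(\widetilde G-G_0)$. Apply Lemma S.2 with $\theta$ equal to each coordinate of $D$. This bounds $\mathbb E\delta_G^2$ by $q$ times the right side of (S5). For a unit vector $v$, (S3) gives
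$$|v'(\widetilde G-G_0)v|\le\|v\|_{H_0}\delta_G\le\tfrac1{16}\|v\|_{H_0}^2+4\delta_G^2\le\tfrac3{16}v'G_0v+t,$$
where $t=\zeta/16+4\delta_G^2$. The symmetric part of $\widetilde G$ therefore lies between $G_0/2-tI$ and $2G_0+tI$. Its eigenvalues are at least $-t$, so taking the positive part adds a matrix between $0$ and $tI$. Thus $\eta_0^+\le\zeta/8+8\delta_G^2$. By (S4), (S5) and $q\tau=1/120$,
$$\mathbb E\eta_0^+\le\big(\tfrac18+\tfrac13\big)\mathbb E\eta_0+\big(\tfrac18+\tfrac2{15}\big)b+(15+32)u_N.\qquad\square$$

Let $F(v)=\mathbb E[\ell_v\mid S_A=x_0]$, with minimizer $v_\star\in\Delta$. Put $\rho=F(v_0)-F(v_\star)$ and $\rho^+=F(w^+(x_0))-F(v_\star)$. Write $g=g(v_0,x_0)$ and $\delta_g=\|\widehat g-g\|_{H_0^{-1}}$.

**Lemma S.4.** *We have $\rho^+\le(1-a)\rho+\delta_g^2+2\eta_0+\zeta$.*

*Proof.* The curvature bounds give, for $v\in\Delta$,
$$\tfrac\mu2\|v-v_0\|_{G_0}^2\le F(v)-F(v_0)-g'(v-v_0)\le\tfrac12\|v-v_0\|_{G_0}^2. \tag{S6}$$
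Let $y^+=w^+(x_0)-v_0$ and $y=v_\star-v_0$. Both have squared norm at most 2. We use $|(\widehat g-g)'z|\le\delta_g^2/2+\|z\|_{H_0}^2/2$ twice. First, by (S6) and (S3),
$$\rho^+-\rho\le\Big\{\widehat g'y^++\tfrac32\|y^+\|_{H_0}^2\Big\}+\tfrac12\delta_g^2+2\eta_0 .$$
Second, $v_0+ay$ is feasible in (3), so the braces are at most
$$a\,g'y+\tfrac12\delta_g^2+2a^2\|y\|_{H_0}^2\le a\,g'y+6a^2\|y\|_{G_0}^2+\tfrac12\delta_g^2+4a^2\zeta .$$
Since $6a^2=a\mu/2$, the left inequality in (S6) bounds the first two terms on the right by $-a\rho$. Finally, $4a^2\le1$. $\square$

**Proof of Theorem 4.4.** Let $\Phi_t=\mathbb E\rho+8\mathbb E\eta_0$ after $t$ updates, where the expectation now includes all batches. Lemma S.2 with $\theta(x,Z)=\ell'(f_{w(x)}(X),Y)$ bounds $\mathbb E\delta_g^2$. Lemma S.4 and (S4) then give
$$\mathbb E\rho^+\le(1-a)\mathbb E\rho+(3+5\tau)\mathbb E\eta_0+(1+2\tau)b+124u_N .$$
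Add eight times the bound of Lemma S.3. Since $7+5\tau\le8(1-a)$,
$$\Phi_t\le(1-a)\Phi_{t-1}+4b+\frac{500q^2p}{n_t+1}.$$
We have $\Phi_0\le1+4q$, $(1-a)^T\le1/n$ and $n_t+1\ge(a/2)(1-a/2)^{T-t}n$. Also $\sum_{j\ge0}\{(1-a)/(1-a/2)\}^j\le2/a$. Iterating,
$$\mathbb ER(\widehat w_A)-R_A^\star\le\Phi_T\le\frac{1+4q}n+\frac{4b}a+\frac{2000q^2p}{a^2n}.$$
This proves (4). Only the conditional second moment of $\ell'$ was used. $\square$

## S.2 Adaptation and Sparse States

The next lemma is the known offset analysis of the star rule. We include its short proof.

**Lemma S.5.** *Consider a sample of size $m\ge2$.*

*(i) For $N$ fixed pairs of gates $(u,v)$, $\kappa\in(0,1]$, and $Q=\mathbb P$ or $Q=\mathbb P_m$,*
$$\mathbb E\max_{(u,v)}\Big((\mathbb P-\mathbb P_m)[\ell_u-\ell_v]-\kappa Q[(f_u-f_v)^2]\Big)_+\le\frac{4\log(N+1)}{\kappa m}.$$

*(ii) The star aggregate $\widetilde u$ of fixed gates $u_1,\dots,u_N$ satisfies $\mathbb E\big(R(\widetilde u)-\min_iR(u_i)\big)_+\le C\log(Nm)/m$.*

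*Proof.* (i) Put $\sigma^2=\mathbb P[(f_u-f_v)^2]$. The expression in parentheses is an average of independent copies of a variable $\xi$ with $|\xi|\le3$, $\mathbb E\xi=-\kappa\sigma^2$ and $\mathbb E\xi^2\le4\sigma^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\kappa\xi/4}\le1$. Summing exponential moments over the pairs and applying Jensen's inequality proves (i).

(ii) Let $\widehat u$ and $u^\circ$ minimize the empirical risk $R_m$ and the population risk, respectively, among the $u_i$. Put $\Gamma=R_m(u^\circ)-R_m(\widetilde u)$. Comparison with the midpoint of $\widehat u$ and $u^\circ$ gives $\Gamma\ge\frac\mu8\mathbb P_m[(f_{\widehat u}-f_{u^\circ})^2]$. Optimality of $\widetilde u$ on its segment gives $\Gamma\ge\frac\mu2\mathbb P_m[(f_{\widehat u}-f_{\widetilde u})^2]$. By the triangle inequality, $\Gamma\ge\frac\mu{18}\mathbb P_m[(f_{\widetilde u}-f_{u^\circ})^2]$. Hence
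$$R(\widetilde u)-R(u^\circ)\le(\mathbb P-\mathbb P_m)[\ell_{\widetilde u}-\ell_{u^\circ}]-\tfrac\mu{18}\mathbb P_m[(f_{\widetilde u}-f_{u^\circ})^2].$$
Rounding the mixing coefficient to a multiple of $1/m$ changes the right side by at most $4/m$. Apply (i) to the at most $N^2(m+1)$ rounded gates. $\square$

**Upper bound in Theorem 4.5.** Take an optimal support that satisfies Assumptions 4.2 and 4.3. For large $n$, the grid contains $\nu=\lceil\beta\rceil-1$, a mesh $h\asymp n^{-1/((1+\alpha)\beta+s)}$, and an admissible $\varepsilon\asymp h^\beta$. By Theorem 4.4, that candidate has expected regret at most $Cr_n$. Small $n$ is absorbed into $C$.

Aggregation within the support costs $C\log n/n\le Cr_n$. Since $\log\binom ds\le C\log(d/s)$, a second application of Lemma S.5 gives
$$\mathbb E\big(R(\widehat w^{\rm star})-R_s^\star\big)_+\le C\{r_n+\log(d/s)/n\}. \tag{S7}$$
For $\widehat w^{\rm sel}$, loss differences are bounded by one. Hoeffding's maximal inequality then bounds the cost of the last step by $C\sqrt{\log(d/s)/n}$. $\square$

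**Upper bounds in Corollary 4.6.** Optimality of $w^\star$ over the convex set of gates gives
$$R(w)-R(w^\star)\ge\tfrac\mu2\mathbb P[(f_w-f_{w^\star})^2], \tag{S8}$$
which proves the first bound. For $t>0$,
$$|\widehat w-w^\star|^2\le t^{-1}\|\widehat w-w^\star\|_G^2+2\cdot\mathbf 1\{\gamma\le t\},\qquad \mathbb P(\gamma\le t)\le2b(t)/t\le2Kt^\alpha .$$
Take expectations with $t=r_n^{1/(1+\alpha)}$. $\square$

## S.3 Lower Bounds for Estimation

In both constructions, $f_M=1/2$. The variables $D_2,\dots,D_q$ equal $\pm1/2$ with equal probabilities, independently of each other and of everything else. They add $\sum_{m\ge2}v_m^2/8$ to the conditional risk, so their optimal weights are zero.

### S.3.1 Substitutable models

Let $A=\{1,\dots,s\}$, and set the other states to zero. Divide $[0,1/2]^s$ into $J=(2h)^{-s}$ cells of side $h$, with lower corners $o_j$. Put $t=h^\beta$.

With probability $t^\alpha$, $S_A$ is uniform on $[0,1/2]^s$. Otherwise it equals $(1,\dots,1)$. Let $\kappa(x)$ equal $t$ on the small cube and $1$ at that corner. Given $S_A=x$, let $D_1=1/2$ with probability $\kappa(x)$, and $D_1=0$ otherwise.

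Fix a nonzero smooth function $0\le\varphi\le1$ whose support lies in $(0,1)^s$ and has volume at most $1/2$. For $\theta\in[-1,1]^J$, let $Y\in\{0,1\}$ with
$$\mathbb P(Y=1\mid X,S)=\tfrac12+D_1u(S_A),\qquad u(x)=\sum_j\theta_j\varphi\big((x-o_j)/h\big).$$
The part of the conditional risk that depends on $v_1$ is $\kappa(v_1-u)^2/8$. Thus $g_1=\kappa(v_1-u)/4$, $G=\operatorname{diag}(\kappa,1,\dots,1)/4$ and $\gamma=\kappa/4$.

The function $\kappa$ has a smooth extension with bounded derivatives, and $\kappa u=h^\beta u$ has bounded Hölder constant. So Assumption 4.2 holds for $L\ge L_0$. Assumption 4.3 holds because $\varepsilon/(\varepsilon+\gamma)\le(\varepsilon/\gamma)^\alpha$, which gives
$$b(\varepsilon)/\varepsilon\le t^\alpha(4\varepsilon/t)^\alpha+(4\varepsilon)^\alpha\le8\varepsilon^\alpha .$$

Call an observation *informative* for a cell if it lies in that cell and has $D_1\ne0$. This event has probability $p_*=t^{1+\alpha}/J$. Choose the largest $h$ such that $1/(2h)$ is an integer and $np_*\le1/2$. Then $t^{1+\alpha}\asymp r_n$, $J\to\infty$ and $J\le Cn$.

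Draw $\theta$ uniformly from $\{0,1\}^J$. The unique oracle is $(u,0,\dots,0)$. A given cell has no informative observation with probability at least $1/2$, and in that case $\theta_j$ has posterior variance $1/4$. For any estimator, the Bayes mean squared error of $\widehat w_1$ under the uniform law on $[0,1/2]^s$ is therefore at least $\frac18\int\varphi^2$.

That cube has probability $t^\alpha$, and $\kappa=t$ on it. So the weight error is at least $ct^\alpha$, while the regret and the prediction error are at least $ct^{1+\alpha}$. This proves the term $r_n$ in Theorem 4.5 and completes the proof of Corollary 4.6.

### S.3.2 Substitutable states

Let $d\ge2s$, and take $J=\lfloor d/s\rfloor$ disjoint blocks $A_j$ of size $s$. Put $\chi_j=\prod_{i\in A_j}(2S_i-1)$. Let $\xi$ be a uniform sign, $Y=3/4+\xi/4$ and $D_1=1/2$. Given $\xi$, the blocks are independent with densities $1+c_j\xi\chi_j$, and any remaining states are independent and uniform.

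Under $P_0$, all $c_j$ equal $c_*\in\{0,1/2\}$. Under $P_j$, the coefficient $c_j$ is increased by $\vartheta=\sqrt{\log J/(32n)}\le1/4$. Here $G=I/4$ and the scores are polynomials with bounded coefficients, so these laws belong to $\mathcal P_\alpha$. The part of the risk that depends on $w_1$ is $\mathbb E(2w_1-1-\xi)^2/32$.

The one-observation chi-square divergence of $P_j$ from $P_0$ is at most $2\vartheta^2$. For $n$ observations it is at most
$$e^{2n\vartheta^2}-1=J^{1/16}-1\le J/16. \tag{S9}$$
For disjoint events $E_1,\dots,E_J$, the Cauchy–Schwarz inequality now gives
$$\frac1J\sum_jP_j^n(E_j)\le\frac1J\sum_j\Big\{P_0^n(E_j)+\sqrt{JP_0^n(E_j)/16}\Big\}\le\frac1J+\frac14\le\frac34. \tag{S10}$$

*Any budget.* Take $c_*=0$. Under $P_j$, the state is uniform and $\mathbb E[\xi\mid S]=\vartheta\chi_j$. The regret is thus at least $\|2\widehat w_1-1-\vartheta\chi_j\|_{L^2}^2/32$. The $\chi_j$ are orthogonal with squared norm $3^{-s}$, so the events $E_j=\{\|2\widehat w_1-1-\vartheta\chi_j\|_{L^2}^2<3^{-s}\vartheta^2/2\}$ are disjoint. By (S10), the maximal expected regret is at least $c\vartheta^2$.

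*Budget below $2s$.* Take $c_*=1/2$. A reported set contains at most one complete block. Its other coordinates are independent of that block and of $\xi$ jointly. The best risk available from the set is $(1-3^{-s}c_i^2)/32$ if it contains $A_i$, and $1/32$ if it contains no block. Under $P_j$ the regret is therefore nonnegative, and it is at least $3^{-s}\vartheta/32$ unless $A_j$ is reported. The events that $A_j$ is reported are disjoint, so (S10) gives the bound $c\vartheta$.

Since $\log J\ge\frac12\log(d/s)$, Theorem 4.5 is proved. $\square$

## S.4 Inference on the Gain

**Proof of Theorem 4.7(i).** If $\Theta=0$, the best constant $v^\star$ is optimal among the gates on each support of size $s$. Hence $\mathbb P[\ell'(f_{v^\star},Y)(f_u-f_{v^\star})]\ge0$ for every such gate $u$. By linearity this also holds for their convex combinations, and in particular for $u=(v^\star+\widehat w)/2$.

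Since $\ell''\ge\mu\ge\mu(\ell')^2$, the function $e^{-\mu\ell}$ is concave in the prediction. Therefore
$$e^{\mu(\ell_{v^\star}-\ell_u)}\le1-\mu\,\ell'(f_{v^\star},Y)(f_u-f_{v^\star}).$$
Given $\widehat w$, the right side has mean at most one. Independence gives $\mathbb Ee^{\mu\mathcal T}\le1$, and Markov's inequality finishes the proof. $\square$

**Proof of Theorem 4.7(ii).** Put $\mathcal R=(R(\widehat w)-R_s^\star)_+$. For $v\in\Delta$ and $u=(v+\widehat w)/2$, strong convexity gives
$$R(v)-R(u)\ge\tfrac12(\Theta-\mathcal R)+\tfrac\mu2\mathbb P[(f_v-f_u)^2].$$
Thus $\mathcal T/m\ge(\Theta-\mathcal R)/2-\Xi$, where
$$\Xi=\sup_{v\in\Delta}\Big((\mathbb P-\mathbb P_m)[\ell_v-\ell_u]-\tfrac\mu2\mathbb P[(f_v-f_u)^2]\Big)_+ .$$
The expression in parentheses is Lipschitz in $v$. Lemma S.5(i) on a grid of mesh $1/m$ gives $\mathbb E\Xi\le C\log m/m\le Cr_n$. Nonrejection implies $\Theta\le\mathcal R+2\Xi+2\log(1/\delta)/(\mu m)$. Apply Markov's inequality and (S7). $\square$

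**Proof of Theorem 4.7(iii).** It suffices to treat the two terms separately.

For $\log(d/s)/n$, use Section S.3.2 with $c_*=0$. Then $\Theta=0$ under $P_0$ and $\Theta=3^{-s}\vartheta^2/32$ under each $P_j$. The likelihood ratios $dP_j^n/dP_0^n$ are pairwise uncorrelated under $P_0^n$. By (S9), the uniform mixture of the $P_j^n$ has chi-square divergence at most $1/16$ from $P_0^n$. Its total variation distance is then at most $1/8$, so the two errors sum to at least $7/8$.

For the other term, use Section S.3.1 with new priors. Let $N=\lceil\log n\rceil$ and $y_*=N^{-2}$. Let $l_0,\dots,l_N$ be the Lagrange polynomials for the nodes $y_i=\{\cos(i\pi/N)-1\}/2\in[-1,0]$. The signed measure
$$\delta_{y_*}-\sum_il_i(y_*)\delta_{y_i}$$
annihilates all polynomials of degree at most $N$.

The sign of $l_i(y_*)$ is $(-1)^i$, which is the value of the Chebyshev polynomial $T_N$ at $1+2y_i$. Hence
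$$\sum_i|l_i(y_*)|=T_N(1+2y_*)=\cosh\big(2N\operatorname{arsinh}\sqrt{y_*}\big)\le\cosh2<4 .$$
The positive and negative parts of the measure therefore have a common mass below $5/2$. Normalize them to probability measures $\Lambda_1$ and $\Lambda_0$. These share their first $N$ moments, $\Lambda_0$ is supported in $[-1,0]$, and $\Lambda_1(\{y_*\})>2/5$.

Draw the $\theta_j$ independently from $\Lambda_0$ or from $\Lambda_1$. The law of $(X,S)$ does not depend on $\theta$. Given the design, the likelihood factors over cells. Each factor is a polynomial in $\theta_j$ whose degree is at most the number of informative observations in the cell. The two mixtures thus agree unless some cell has more than $N$ of them. Their total variation distance is at most
$$J(np_*)^{N+1}/(N+1)!\le Cn/(N+1)!\to0 .$$

Minimizing the risk over all gates and over constants gives
$$\Theta=\frac18\left\{\mathbb P[\kappa u_+^2]-\frac{(\mathbb P[\kappa u])_+^2}{\mathbb P[\kappa]}\right\}.$$
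Under $\Lambda_0$ this is zero. The support condition on $\varphi$ gives $\mathbb P[\kappa\mathbf 1\{u>0\}]\le\mathbb P[\kappa]/2$. By the Cauchy–Schwarz inequality,
$$\Theta\ge\tfrac1{16}\mathbb P[\kappa u_+^2]=\tfrac1{16}\,p_*\Big(\int\varphi^2\Big)\sum_j(\theta_j)_+^2 .$$
Under $\Lambda_1$, at least $J/5$ coordinates equal $y_*$ with probability tending to one. On that event $\Theta\ge cr_nN^{-4}$. The two maximal errors therefore sum to at least $1-o(1)$. $\square$

**Proof of Corollary 4.8.** On each half of the sample, compute $\widehat w^{\rm star}$ and a fixed weight $\widehat v$. For $\widehat v$, apply Theorem 4.4 with the state replaced by a constant and $(h,\varepsilon,\nu)=(1,1/n,0)$. Its expected regret is at most $C/n$. Let $\widehat\Theta$ be the sample mean of $\ell_{\widehat v}-\ell_{\widehat w^{\rm star}}$, where each observation is evaluated with the fits from the other half.

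Condition on a training half. Replacing the fits by the oracles changes the mean of a summand by at most the sum of the two regrets. By (S8), its analogue for constant gates, and $|\ell'|\le1$, the variance of the change is at most $C$ times that sum. The expected absolute remainder is thus at most $C(r_n+\sqrt{r_n/n})\le Cr_n$.

If $(1+\alpha)\beta>s$, then $r_n=o(n^{-1/2})$ and the central limit theorem applies. If $(1+\alpha)\beta<s$, then $\sqrt n\,r_n(\log n)^{-4}\to\infty$. Thresholding a uniformly root-$n$ consistent estimator would then contradict Theorem 4.7(iii). $\square$

## S.5 Scalar Weighting

**Proof of Proposition 4.9.** Let $S$ be uniform on $[0,1]$, let $\xi$ and $\bar\xi$ be uniform signs, and let $\mathcal N$ be standard normal, all independent. Put $\sigma=c_0n^{-1/3}$ with $0<c_0\le1$. For $\theta\in\{0,1/2\}$, define
$$f_3=\tfrac12,\qquad D=\tfrac14(\xi,\ -S\xi+\sigma\bar\xi)',\qquad Y=\tfrac12+\tfrac14\theta\sigma\bar\xi+\tfrac12\mathcal N .$$
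The conditional regret at $x$ is $\{(v_1-xv_2)^2+\sigma^2(v_2-\theta)^2\}/32$, which vanishes at $\theta(x,1)'\in\Delta$. The primitives are polynomials of degree at most two, and $\mathbb E[(f_v-Y)^2\mid X,S]\le1$. Theorem 4.4 with $\beta=3$ and $L=0$ gives the upper bound.

For the lower bound, fix $x$ and condition on the design. A scalar-weighted rule sees the outcomes only through the Gaussian vector $\sum_i\omega_iY_iD_i$. The Kullback–Leibler divergence between its two laws is $\sigma^2Q/32$. Here $Q$ is the squared norm of the projection of $(\bar\xi_i)_i$ onto the span of $(\omega_iD_{i1})_i$ and $(\omega_iD_{i2})_i$. Equivalently, with $0/0=0$,
$$Q=\sup_{y\in\mathbb R}\frac{(\sum_iz_i)^2}{\sum_iz_i^2},\qquad z_i=\omega_i\{(y-S_i)\xi_i\bar\xi_i+\sigma\}.$$

Let $I_y=\{i:|y-S_i|>2\sigma\}$. For $i\in I_y$ we have $|z_i|\ge|\omega_i||y-S_i|/2$. Split $\sum_iz_i$ into the terms outside $I_y$ and the two parts of the terms inside it. By the Cauchy–Schwarz inequality, the ratio is at most
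$$3|I_y^c|+12\sum_{i\in I_y}\frac{\sigma^2}{(y-S_i)^2}+12\,\frac{\{\sum_{i\in I_y}\omega_i(y-S_i)\xi_i\bar\xi_i\}^2}{\sum_{i\in I_y}\omega_i^2(y-S_i)^2}.$$

Uniformly in $y$, the first two terms are at most a constant times the largest number of states in an interval $[j\sigma,(j+1)\sigma)$. That maximum has mean at most $n\sigma+\sqrt n$, because the counts have means at most $n\sigma$ and variances summing to at most $n$.

There are at most $4n+1$ distinct sets $I_y$. For each, the last ratio is at most the squared norm of the projection of the independent signs $\xi_i\bar\xi_i$ onto a subspace of dimension at most two that is determined by the states. By Hoeffding's inequality, the maximum over these sets has mean $O(\log(2n))$.

The expected divergence is therefore at most $C\sigma^2(n\sigma+\sqrt n)\le Cc_0^2$, which is below $1/2$ for small $c_0$. By Pinsker's inequality, the two laws of the information available at $x$ are within $1/2$ in total variation. Hence $\mathbb E(\widehat w_2(x)-\theta)^2$, averaged over the two values of $\theta$, is at least $1/64$. Integrating over $x$ gives an average regret of at least $\sigma^2/2048=cn^{-2/3}$. $\square$
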